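# PROJECTION ESTIMATION IN MISSPECIFIED FUNCTIONAL ANOVA MODELS WITH ARBITRARY APPROXIMATING SPACES

Claude

*Autonomous unpublished manuscript*

When a regression model is misspecified, a least-squares estimate is expected to converge to the best approximation of the regression function within the model. Existing results of this kind require the approximating space to be regular, so that the empirical norm controls the theoretical norm on it. We determine when this requirement can be dropped. The worst bias caused by misspecification, over all subspaces of a model space, is identified up to absolute factors with a constant that measures the effect of clipping functions in the model. For hierarchical functional ANOVA models this constant is bounded independently of the number of variables. Consequently, the projection estimate in any $N$-dimensional subspace has mean squared error of the order of $N/n$ plus the squared approximation error, both at the design points and, after clipping, at a new point. Without hierarchy it can be inconsistent even for $N=1$. The usual empirical ANOVA components can diverge in irregular spaces, but modified components attain the usual rate.

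*AMS subject classifications.* Primary 62G08; secondary 62G20, 60E15.

*Key words and phrases.* ANOVA, hierarchical model, hypercontractivity, least squares, leverage, misspecification, rate of convergence.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, where $X$ takes values in $\mathscr X$ and $Y$ is real. Suppose that $\mu(x)=E(Y\mid X=x)$ is bounded and that $\operatorname{var}(Y\mid X)\le\sigma^2$. The theoretical and empirical inner products are $\langle u,v\rangle=E[u(X)v(X)]$ and $\langle u,v\rangle_n=n^{-1}\sum_i u(X_i)v(X_i)$, with norms $\|\cdot\|$ and $\|\cdot\|_n$.

We use the framework of Huang (1998). The *model space* $H$ is a closed linear space of square-integrable functions, which need not contain $\mu$. The target of estimation is the theoretical orthogonal projection $\mu^*$ of $\mu$ onto $H$. The *projection estimate* $\hat\mu$ is the least-squares fit in an *approximating space* $G\subset H$ of finite dimension $N$.

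Huang showed that $\|\hat\mu-\mu^*\|^2$ and $\|\hat\mu-\mu^*\|_n^2$ are of the order of $N/n$ plus a squared approximation error, provided that $\mu^*$ is bounded and
$$A_n^2N/n\to0,\qquad A_n=\sup_{g\in G}\|g\|_\infty/\|g\| .$$
Some condition of this type seems unavoidable. Let $X$ be uniform on $[0,1]$, let $H$ consist of the functions with integral zero and let $Y=1$, so that $\mu^*=0$. If $G$ is spanned by $1-n^2\,1\{x<n^{-2}\}$, then with probability tending to one the sample misses the spike and all fitted values equal 1. The estimate is inconsistent, although $N=1$ and there is neither noise nor approximation error.

Additive models and other functional ANOVA models also contain functions with arbitrarily sharp spikes. This suggests three questions:

1. For which $H$ and $\mu$ does $\hat\mu$ approach $\mu^*$ at the usual rate for *every* $G\subset H$?
2. Do functional ANOVA models have this property, and does it persist as the number of variables grows?
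3. Can the ANOVA components of $\mu^*$ be estimated without a regularity condition on $G$?

We answer the first question by a two-sided bound. The answer to the second is positive for hierarchical models, in which each interaction is accompanied by its lower-order terms. For such a model, every $G\subset H$ and every $n$,
$$E\|\hat\mu-\mu^*\|_n^2\le\inf_{g\in G}\|g-\mu^*\|^2+\bigl(\sigma^2+c\|\mu\|_\infty^2\bigr)\frac Nn. \tag{1}$$
Here $c$ depends only on the highest order of interaction and on the bounds for the design density. A corresponding inequality holds in the theoretical norm after clipping. Every nonhierarchical model fails to have the property. As for the third question, the empirical ANOVA components of $\hat\mu$ can diverge while the fit converges, and we give a modification that always works.

Convergence to the best approximation was established for polynomial splines by Stone (1985, 1994). For splines with a bounded mesh ratio, Huang (2003) needed only $N\log n=o(n)$. For general spaces, Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) weakened the condition on $A_n$ to $A_n^2\log N=o(n)$. Oliveira (2016) and Mourtada (2022) used moment or small-ball conditions instead. All of these conditions serve to keep the sample Gram matrix away from singularity, whereas (1) allows that matrix to be singular. Ferrere, Bousquet, Gamboa and Loubes (2026) estimate ANOVA components using a particular basis adapted to the design density.

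The closest results without conditions on $G$ concern prediction. Györfi, Kohler, Krzyżak and Walk (2002, Theorem 11.3) bounded the distance from the clipped estimate to $\mu$. Mourtada, Vaškevičius and Zhivotovskiy (2021), building on Forster and Warmuth (2002), showed that its expected prediction error exceeds the best in $G$ by $O(N/n)$. This settles the case $\mu\in H$. Under misspecification it does not imply convergence to $\mu^*$, because the clipped estimate lies outside $H$. In the example above, that estimate predicts almost perfectly and stays at distance 1 from $\mu^*$. We use the leave-one-out method of these authors. The new ingredients are the criterion in Theorem 1 and the inequalities on product spaces that verify it.

Section 2 states the general result and Section 3 applies it to functional ANOVA models. The proofs are in Sections 4–6. Section 7 treats nonlinear approximating classes. Section 8 proves the two inequalities on which Theorem 2 rests.

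Throughout, $T_Ka=\max\{-K,\min(K,a)\}$ denotes clipping at level $K>0$, and $T=T_1$. The norm $\|\cdot\|_\infty$ is the essential supremum. The letter $C$ denotes an absolute constant whose value may change from line to line.

## 2. A general theorem on the bias due to misspecification

### 2.1. Decomposition of the error

Let $Qu$ be the least-squares fit in $G$ to the values $u(X_1),\dots,u(X_n)$, so that $\hat\mu=QY$. If the fit is not unique, take the one with the shortest coefficient vector in a fixed basis. Set $e=\mu-\mu^*$. Then
$$\hat\mu-\mu^*=Q(Y-\mu)+Qe+(Q\mu^*-\mu^*). \tag{2}$$
The expected squared empirical norms of the first and third terms are at most $\sigma^2N/n$ and $\inf_{g\in G}\|g-\mu^*\|^2$, whatever $G$ may be. The middle term is the part of Huang's estimation bias that is due to misspecification. We therefore study
$$\beta(e)=\sup_{n,\,G}\ \frac nN\,E\|Qe\|_n^2,$$
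where the supremum is over all $n\ge1$ and all subspaces $G\subset H$ of finite dimension $N\ge1$.

### 2.2. The clipping constant

For a square-integrable function $e$, let the *clipping constant* $\kappa(e)$ be the smallest $\kappa\in[0,\infty]$ such that
$$|\langle e,Th\rangle|\le\kappa\|Th\|^2\quad\text{and}\quad\|e\cdot Th\|\le\kappa\|Th\|,\qquad h\in H. \tag{3}$$
It depends on $H$, but not on $G$ or $n$. Since $T_Kh=KT(h/K)$, we also have
$$|\langle e,T_Kh\rangle|\le\frac\kappa K\|T_Kh\|^2\quad\text{and}\quad\|e\cdot T_Kh\|\le\kappa\|T_Kh\|,\qquad h\in H. \tag{4}$$
Letting $K\to\infty$ shows that $e$ is orthogonal to $H$ when $\kappa(e)<\infty$. Thus the first condition in (3) asks that this orthogonality nearly survive clipping. The second always holds with $\kappa=\|e\|_\infty$.

For example, let $H$ consist of all square-integrable functions of a subvector $V$ of $X$. Then $H$ is closed under clipping, and $\kappa^2(\mu-\mu^*)$ is the essential supremum of $\operatorname{var}\{\mu(X)\mid V\}$. In general, $\kappa^2$ can be read as the noise variance contributed by misspecification.

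### 2.3. The general result

**THEOREM 1.** *For every model space $H$ and every square-integrable $e$,*
$$\frac1{36}\,\kappa^2(e)\le\beta(e)\le80\,\kappa^2(e).$$
*The lower bound remains true if only one-dimensional spaces are admitted in the definition of $\beta(e)$.*

**COROLLARY 1.** *Suppose that $\mu=m+e$, where $m$ is square-integrable and $\kappa(e)\le\kappa<\infty$. Set $\eta=\inf_{g\in G}\|g-m\|$. Then, for every $G\subset H$, $n\ge1$ and $K>0$,*
$$E\|\hat\mu-m\|_n^2\le\eta^2+(\sigma^2+80\kappa^2)\frac Nn, \tag{5}$$
$$E\|T_K(\hat\mu-m)\|^2\le3\eta^2+3(2\sigma^2+84\kappa^2+K^2)\frac Nn. \tag{6}$$

The main case is $m=\mu^*$; the extra generality is used for the ANOVA components. If $\|m\|_\infty\le B$, then $|T_B\hat\mu-m|\le|T_{2B}(\hat\mu-m)|$. Hence (6) bounds the integrated squared error of the clipped estimate $T_B\hat\mu$.

## 3. Functional ANOVA models

### 3.1. Model space

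Let $\mathscr X=\mathscr X_1\times\cdots\times\mathscr X_L$ carry a product probability measure $\nu=\nu_1\times\cdots\times\nu_L$. Suppose that $X$ has a density $f$ with respect to $\nu$ such that
$$M^{-1}\le f\le M .$$
In Huang (1998), $\nu$ is uniform on a product of compact sets. Here the factors are arbitrary, so that $M=1$ covers all designs with independent covariates.

Let $\mathscr S$ be a nonempty collection of subsets of $\{1,\dots,L\}$, each having at most $d$ elements, where $d\ge1$. We call $\mathscr S$ *hierarchical* if it contains all subsets of its members. Let $H_s$ be the space of square-integrable functions of $x_s=(x_l)_{l\in s}$, and let $H=\sum_{s\in\mathscr S}H_s$ for a hierarchical $\mathscr S$.

Let $E_t$ denote integration of the variables $x_l$, $l\in t$, with respect to $\nu$, and set
$$D_t=\prod_{l\in t}(I-E_{\{l\}}),\qquad \Pi_s=D_sE_{s^c}.$$
The $\Pi_s$ are the Hoeffding projections. They are mutually orthogonal in $L_2(\nu)$ and sum to the identity. The space $H$ is the sum of the ranges of $\Pi_s$, $s\in\mathscr S$, and in particular it is closed.

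### 3.2. Rates of convergence

**THEOREM 2.** *Let $\mathscr S$ be hierarchical and let $e=\mu-\mu^*$. Then $\mu^*$ is bounded, and:*

(i) $\kappa(e)\le C^dM^2\|e\|_\infty$;

(ii) $\kappa(e)\le C^d\,d!\,M^{d+3}\|\mu\|_\infty$;

(iii) *if $M=1$, then* $\kappa(e)\le C^d\|\mu\|_\infty$.

*Consequently,* (1), (5) *and* (6) *hold with $m=\mu^*$ for every finite-dimensional $G\subset H$, with constants that do not depend on $L$, $\#(\mathscr S)$, $\nu$ or $G$.*

REMARKS. (i) The space $G$ need not have a tensor product structure. Its members need not be bounded or have any moment beyond the second.

(ii) For fixed $L$ there is a short reason why $\kappa(e)$ is finite. If $t\notin\mathscr S$ and $h\in H$, the mixed difference of $h$ in the variables $x_t$ vanishes on every box. The mixed difference of $Th$ is at most $2^{\#(t)}$ in absolute value, and it vanishes unless $|h|>1$ at a corner. Averaging over random boxes gives
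$$\int|\Pi_tTh|\,d\nu\le4^{\#(t)}\nu(|h|>1).$$
Summing over $t$ proves part (i) with $5^L$ in place of $C^d$. Such boxes are used to test additivity by Dinur and Golubev (2019). The work in Theorem 2 lies in removing the dependence on $L$, including the dependence hidden in $\|\mu^*\|_\infty$.

### 3.3. The roles of hierarchy and order

For a collection $\mathscr S$ that is not hierarchical, define $H$ as the sum of the ranges of $\Pi_s$, $s\in\mathscr S$. Such a model contains some term while forcing one of its lower-order terms to vanish.

**PROPOSITION 1.** *Let $X$ have the uniform distribution $\nu$ on $[0,1]^L$. In each of the following cases there is an example with $Y=\mu(X)$, $|\mu|=1$, $\mu^*=0$ and $N=1$.*

(i) *If $\mathscr S$ is not hierarchical and $n\ge2$, then $\|\hat\mu\|_n=\|T\hat\mu\|=1$ with probability at least $1-1/n$. The function $\mu$ does not depend on $n$.*

(ii) *If $L=d+1$, $\mathscr S$ consists of all proper subsets and $n=2^d$, then $E\|\hat\mu\|_n^2\ge2^{d-1}/n$.*

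PROOF. Set $\chi_t=\prod_{l\in t}\operatorname{sign}(x_l-1/2)$. For (i), choose $s\in\mathscr S$ and $l\in s$ such that $r=s\setminus\{l\}\notin\mathscr S$. Take $\mu=\chi_r$ and $g=\chi_r(1-n^2\,1\{x_l<n^{-2}\})$, which is in the range of $\Pi_s$. For (ii), take $\mu=\chi_{\{1,\dots,L\}}$ and $g=\mu-\prod_l(1+\chi_{\{l\}})\in H$.

Let $G$ be spanned by $g$. The set $\{g\ne\mu\}$ has probability $n^{-2}$ in the first case and $2^{-d-1}$ in the second. If the sample misses this set, then $\hat\mu=g$. This happens with probability at least $1-1/n$ and $1/2$, respectively. □

Thus, among these models, the regularity condition can be dropped if and only if the model is hierarchical. For independent covariates, the best constant $c$ in (1) lies between $2^{d-1}$ and $C^d$. We do not know whether the factor $d!$ is needed for dependent covariates.

### 3.4. ANOVA components

Now let $\nu$ be uniform on a product of compact sets and let $\mathscr S$ be a fixed hierarchical collection. There is a unique decomposition $\mu^*=\sum_{s\in\mathscr S}\mu_s^*$ in which $\mu_s^*\in H_s$ is theoretically orthogonal to $H_s^-=\sum_{r\subsetneq s}H_r$ [Stone (1994); Huang (1998), Section 3.1].

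Let $G_l$ be any finite-dimensional space of square-integrable functions of $x_l$ that contains the constants. Let $G_s$ be the tensor product of the $G_l$, $l\in s$, and set
$$G=\sum_{s\in\mathscr S}G_s,\qquad G_s^-=\sum_{r\subsetneq s}G_r,\qquad \eta_s=\inf_{g\in G_s}\|g-\mu_s^*\|.$$
Huang estimates $\mu_s^*$ by the empirical components of $\hat\mu$. These are the functions $\hat\mu_s\in G_s$ that sum to $\hat\mu$ and are empirically orthogonal to $G_s^-$. For them, regularity cannot be dispensed with.

**PROPOSITION 2.** *Let $X$ be uniform on $[0,1]^3$, let $Y$ be standard normal and independent of $X$, and let $\mathscr S$ consist of $\{1,2\}$, $\{1,3\}$ and their subsets. There are spaces $G_l$, depending on $n$, with $N=6$ such that $\|\hat\mu\|\to\infty$ and $\|T\hat\mu_{\{2\}}\|\to1$ in probability.*

In this example $\mu^*=0$, and $E\|T\hat\mu\|^2=O(1/n)$ by (6). So clipping is needed for the fit to converge in the theoretical norm, and clipping does not repair the main effect.

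The remedy is to clip first and decompose afterward. Split the sample into parts $0,1,\dots,d$, each of size at least $\lfloor n/(d+1)\rfloor$. Compute $\check\mu=T_B\hat\mu$ from part 0. Then take the sets $s\in\mathscr S$ in order of decreasing size and put
$$\hat u_s=\Pi_s\Bigl(\check\mu-\sum_{t\in\mathscr S,\ t\supsetneq s}\check\mu_t\Bigr),\qquad\check\mu_s=T_B(\hat u_s-\hat v_s).$$
Here $\hat v_s$ is the least-squares fit in $G_s^-$ to the values $\hat u_s(X_i)$ in part $\#(s)$, and $\hat v_\varnothing=0$. The density $f$ is not used.

**THEOREM 3.** *The components $\mu_s^*$ are bounded. Let $B$ be an upper bound for $\|\mu\|_\infty$, $\|\mu^*\|_\infty$ and all $\|\mu_s^*\|_\infty$, and let $n\ge d+1$. Then, for arbitrary spaces $G_l$,*
$$\sum_{s\in\mathscr S}E\|\check\mu_s-\mu_s^*\|^2\le c'\Bigl\{(\sigma^2+B^2)\frac Nn+\sum_{s\in\mathscr S}\eta_s^2\Bigr\},$$
*where $c'$ depends only on $\mathscr S$ and $M$.*

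### 3.5. Polynomials and splines as building blocks

Let $\mathscr X=[0,1]^L$, and suppose that each $\mu_s^*$ has Hölder smoothness $p$.

**COROLLARY 2.** *Let each $G_l$ consist either of the polynomials of degree at most $J$, or of the splines of a fixed degree at least $p-1$ with $O(J)$ knots and largest knot spacing $O(1/J)$. Take $J\asymp n^{1/(2p+d)}$ and let $B$ be as in Theorem 3. Then, for every $p>0$, the quantities $E\|\hat\mu-\mu^*\|_n^2$, $E\|T_B\hat\mu-\mu^*\|^2$ and $E\|\check\mu_s-\mu_s^*\|^2$ are $O(n^{-2p/(2p+d)})$.*

PROOF. We have $N=O(J^d)$. Also $\eta_s=O(J^{-p})$ by the approximation results collected in Huang (1998, Section 2.2); for splines, apply them to a subset of the knots with bounded mesh ratio. Now use Theorems 2 and 3. □

For polynomials, the condition $A_n^2N=o(n)$ permits this choice of $J$ only when $p>d$, and the condition $A_n^2\log N=o(n)$ permits it only when $p>d/2$. For splines, Corollary 2 needs no lower bound on the knot spacings.

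## 4. Proof of Theorem 1

Let $\lambda_i$ be the leverage of $X_i$, that is, the $i$th diagonal entry of the orthogonal projection of $\mathbb R^n$ onto $\{(g(X_1),\dots,g(X_n)):g\in G\}$. Then $0\le\lambda_i\le1$ and $\sum_i\lambda_i\le N$, so that $E\lambda_i\le N/n$.

Given responses $y_1,\dots,y_n$, let $b_i$ be the fitted value at $X_i$. Let $a_i$ be the value at $X_i$ of the fit computed without observation $i$. Then
$$b_i=(1-\lambda_i)a_i+\lambda_iy_i. \tag{7}$$
Indeed, $b_i$ is an affine function of $y_i$ with slope $\lambda_i$, and it equals $a_i$ when $y_i=a_i$.

**LEMMA 1.** *If $\kappa(e)\le\kappa<\infty$, then $E[\lambda_ie^2(X_i)]\le4\kappa^2N/n$.*

PROOF. Condition on $X_j$, $j\ne i$. Let $\phi$ be a vector of basis functions of $G$. For $\alpha>0$, set
$$\Gamma=\alpha I+\sum_{j\ne i}\phi(X_j)\phi(X_j)^\top,\qquad \ell=\phi^\top\Gamma^{-1}\phi.$$
Let $h=\gamma^\top\Gamma^{-1/2}\phi\in H$, where $\gamma$ is a standard normal vector. Then $h(x)$ is normal with mean zero and variance $\ell(x)$. Since $E\min(1,\gamma_1^2)\ge1/2$, both $E_\gamma(Th)^2$ and $\ell/(1+\ell)$ lie between $\min(1,\ell)/2$ and $\min(1,\ell)$. Hence, by (3),
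$$E\Bigl[\frac{e^2\ell}{1+\ell}(X_i)\Bigr]\le2E_\gamma\|e\cdot Th\|^2\le2\kappa^2E_\gamma\|Th\|^2\le4\kappa^2E\Bigl[\frac{\ell}{1+\ell}(X_i)\Bigr].$$
By the Sherman–Morrison formula, $\ell(X_i)/\{1+\ell(X_i)\}$ increases to $\lambda_i$ as $\alpha\downarrow0$. Pass to the limit and remove the conditioning. □

UPPER BOUND. Suppose that $\kappa=\kappa(e)<\infty$, and use (7) with $y_i=e_i=e(X_i)$. Fix $K>4\kappa$ and set $\tau_i=T_Ka_i$. By the Pythagorean identity,
$$n\|Qe\|_n^2=\sum_i\{e_i^2-(e_i-b_i)^2\}=\sum_i(2e_i\tau_i-\tau_i^2+R_i),$$
where $R_i=(e_i-\tau_i)^2-(1-\lambda_i)^2(e_i-a_i)^2$.

If $|a_i|\le K$ or $|e_i|\le K$, then $|e_i-\tau_i|\le|e_i-a_i|$, and so
$$R_i\le2\lambda_i(e_i-\tau_i)^2\le4\lambda_i(e_i^2+K^2).$$
Otherwise $|\tau_i|=K<|e_i|$, and $R_i\le4e_i^2=4e_i^2\tau_i^2/K^2$. Therefore
$$n\|Qe\|_n^2\le\sum_i\Bigl(2e_i\tau_i-\tau_i^2+\frac{4e_i^2\tau_i^2}{K^2}\Bigr)+4\sum_i\lambda_i(e_i^2+K^2).$$

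Given the other observations, $\tau_i=T_Kh(X_i)$ for a fixed $h\in H$. By (4), the $i$th term of the first sum has expectation at most
$$(2\kappa/K-1+4\kappa^2/K^2)E\tau_i^2\le0.$$
By Lemma 1, the remaining part has expectation at most $4(4\kappa^2+K^2)N$. Letting $K\downarrow4\kappa$ gives $\beta(e)\le80\kappa^2$.

LOWER BOUND. Let $\beta$ be the supremum over one-dimensional spaces, and suppose that it is finite. Take $h\in H$ with $\delta=\|Th\|^2>0$, and let $G$ be its span. Then $n\|Qe\|_n^2=S^2/V$, where $S=\sum_ie(X_i)h(X_i)$, $V=\sum_ih^2(X_i)$ and $0/0=0$.

We use the inequality $1/V\ge\int_0^1\exp(-tV)\,dt$. Transforms of this kind are standard for self-normalized sums; see Logan, Mallows, Rice and Shepp (1973). With $\varphi(t)=E\exp(-th^2)$, independence gives, for every $n$,
$$\beta\ge\int_0^1\Bigl\{n\varphi^{n-1}(t)\,E[e^2h^2\exp(-th^2)]+n(n-1)\varphi^{n-2}(t)\,\bigl(E[eh\exp(-th^2)]\bigr)^2\Bigr\}\,dt. \tag{8}$$
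Both terms are nonnegative. Let $k=\lfloor1/\delta\rfloor$. Then $k\delta\ge1/2$ and $(k+1)\delta\ge1$. For $t\le1$ we have $\varphi(t)\ge1-\delta$, and hence $\varphi^{k-1}(t)\ge1/3$.

Take $n=k$ and keep the first term of (8). Since $1-\exp(-h^2)\ge(Th)^2/2$, we obtain
$$\|e\cdot Th\|^2\le12\beta\delta .$$
Next take $n=k+1$ and keep the second term. By Jensen's inequality,
$$|\langle e,\psi(h)\rangle|\le(6\beta)^{1/2}\delta,\qquad\psi(a)=\frac{1-\exp(-a^2)}a,\quad\psi(0)=0.$$
Finally, $|\psi(a)-Ta|\le(Ta)^2$ for all $a$. Thus
$$|\langle e,Th\rangle|\le(6\beta)^{1/2}\delta+\|e\cdot Th\|\,\|Th\|\le(\sqrt6+\sqrt{12})\beta^{1/2}\delta\le6\beta^{1/2}\delta .$$
Both parts of (3) hold with $\kappa=6\beta^{1/2}$. □

PROOF OF COROLLARY 1. Use (2) with $m$ in place of $\mu^*$. The third term is empirically orthogonal to the other two, and the first has conditional mean zero given the design. The expected squared norms therefore add, and (5) follows from Theorem 1.

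For (6), adjoin a new observation $(X,Y)$. Let $b$ and $\lambda$ be its fitted value and leverage in the enlarged sample, and let $a=\hat\mu(X)$. By (7),
$$|T_K(a-m(X))|\le(1-\lambda)|a-m(X)|+\lambda K\le|b-m(X)|+\lambda|Y-m(X)|+\lambda K .$$
By exchangeability, the mean square of the first term is bounded by the right side of (5). By Lemma 1, that of the second is at most $(\sigma^2+4\kappa^2)N/n$. That of the third is at most $K^2N/n$. □

## 5. Proof of Theorem 2

Write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L_2(\nu)$. Since $\|\mu^*\|_\infty$ can grow with $L$, we use a weaker norm that controls the sections of a function. For $r\subset\{1,\dots,L\}$, set
$$|u|_r=\|E_{r^c}(u^2)\|_\infty^{1/2},\qquad\|u\|_*=\max_r2^{-\#(r)}|u|_r .$$
Then $2^{-L}\|u\|_\infty\le\|u\|_*\le\|u\|_\infty$. Expansion of a product and Jensen's inequality give
$$u=\sum_{t\subset r}D_tE_{r\setminus t}u,\qquad|E_{r\setminus t}u|_r\le|u|_t\quad\text{for }t\subset r. \tag{9}$$
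Moreover, $D_tE_{r\setminus t}u=\sum_{s:\,s\cap r=t}\Pi_su$, and for almost every fixed $x_r$ the terms of this sum are orthogonal in the remaining variables. Therefore, if $w=\sum_sc_s\Pi_su$, then
$$|D_tE_{r\setminus t}w|_r\le\max_s|c_s|\;|D_tE_{r\setminus t}u|_r. \tag{10}$$

**LEMMA 2.** *We have $\|\mu^*\|_*\le d!\,(3M)^{d+1}\|\mu\|_\infty$. If $M=1$, then $\|\mu^*\|_*\le2^d\|\mu\|_\infty$.*

PROOF. We may assume that $\|\mu\|_\infty=1$. Put $a_r=|D_r\mu^*|_r$. By (9), $|\mu^*|_r\le\sum_{t\subset r}a_t$, so $\|\mu^*\|_*\le\max_ta_t$. By hierarchy, $a_r=0$ for $r\notin\mathscr S$.

Let $r\in\mathscr S$ and $v=D_r\mu^*=\sum_{s\in\mathscr S,\,s\supset r}\Pi_s\mu^*$. The product of $v$ with any bounded function of $x_r$ belongs to $H$, and so it is orthogonal to $\mu-\mu^*$. Hence $E_{r^c}\{(\mu-\mu^*)vf\}=0$ almost everywhere. With $v'=\mu^*-v$, this reads
$$E_{r^c}(v^2f)=E_{r^c}\{(\mu-v')vf\}.$$
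The Cauchy–Schwarz inequality, the bounds on $f$ and (9) now give
$$a_r\le M|\mu-v'|_r\le M\Bigl(1+\sum_{t\subsetneq r}a_t\Bigr).$$
By induction on $k=\#(r)$,
$$a_r\le M\Bigl\{1+\sum_{j<k}\binom kj j!\,(3M)^{j+1}\Bigr\}\le k!\,(3M)^{k+1}.$$

If $M=1$, then $\mu^*=\sum_{s\in\mathscr S}\Pi_s\mu$, and (10) gives $a_r\le|D_r\mu|_r\le2^d$ for $r\in\mathscr S$. □

The next two lemmas are proved in Section 8.

**LEMMA 3.** *If $g,h\in H$ and $g$ is bounded, then $\|g\cdot Th\|_\nu\le C^d\|g\|_*\|Th\|_\nu$.*

**LEMMA 4.** *If $h\in H$, and $u$ is bounded and orthogonal to $H$ in $L_2(\nu)$, then*
$$|\langle u,Th\rangle_\nu|\le C^d\|u\|_*\|Th\|_\nu^2 .$$

By Lemma 2, $\mu^*$ is bounded. The function $ef$ is orthogonal to $H$ in $L_2(\nu)$, and $\|ef\|_*\le M\|e\|_*$. Lemma 4 yields
$$|\langle e,Th\rangle|\le C^dM^2\|e\|_*\|Th\|^2 .$$
Together with $\|e\cdot Th\|\le\|e\|_\infty\|Th\|$, this proves (i). We also have $\|e\|_*\le\|\mu\|_\infty+\|\mu^*\|_*$ and, by Lemma 3,
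$$\|e\cdot Th\|\le\bigl(\|\mu\|_\infty+C^dM\|\mu^*\|_*\bigr)\|Th\|.$$
Parts (ii) and (iii) follow from Lemma 2. □

## 6. Proofs of the results on components

PROOF OF PROPOSITION 2. Let $G_1$, $G_2$ and $G_3$ be spanned by the constant function together with $w=\exp(\gamma x_1)$, $x_2$ and $x_3$, respectively. Fix $n\ge6$ and let $\gamma\to\infty$. All statements about limits below hold almost surely.

Label the observations so that $X_{11}>X_{21}>\cdots>X_{n1}$, and write $w_i=w(X_i)$. Then $w_i/w_{i+1}\to\infty$. Let $\ell_1,\ell_2,\ell_3$ be the affine functions of $(x_2,x_3)$ with $\ell_j(X_i)=1\{i=j\}$ for $i,j\le3$. The functions
$$1,\quad x_2,\quad x_3,\quad w\ell_1/w_1,\quad w\ell_2/w_2,\quad w\ell_3/w_3$$
form a basis of $G$. The vectors of sample values of the last three converge to the first three coordinate vectors of $\mathbb R^n$.

The limiting design matrix has full rank, so the least-squares coefficients converge. The last three limits are the errors at $X_1,X_2,X_3$ of the affine fit to the other observations, and these are nonzero. Let $a$ and $b$ be the coefficients of $x_2$ and $wx_2$ in $\hat\mu$ relative to the basis $1,x_2,x_3,w,wx_2,wx_3$. It follows that $a$ converges and that $w_3b$ has a nonzero limit. In particular,
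$$\|\hat\mu\|\ge\|\Pi_{\{1,2\}}\hat\mu\|\asymp|b|\,\gamma^{-1/2}\exp(\gamma)\to\infty .$$

We have $\hat\mu_{\{1,2\}}=b(wx_2-R)$, where $R$ is the empirical projection of $wx_2$ onto the span of $1,w,x_2$. If $c$ is the coefficient of $x_2$ in $R$, then $\hat\mu_{\{2\}}$ is affine with slope $a+bc$.

Replacing $wx_2$ by $w(x_2-X_{12})$ does not change $c$. The sample values of $w(x_2-X_{12})/w_2$ converge to a nonzero multiple of the second coordinate vector, and those of $w/w_1$ converge to the first. Thus $c/w_2$ converges to a nonzero multiple of the slope in the simple regression of $1\{i=2\}$ on $X_{i2}$ over $2\le i\le n$. That slope is nonzero, so $|a+bc|\asymp w_2/w_3\to\infty$.

Choose $\gamma=\gamma_n$ so that, with probability at least $1-1/n$, the design matrix has full rank and both $\|\hat\mu\|$ and $|a+bc|$ exceed $n$. On this event, $\|T\hat\mu_{\{2\}}\|^2\ge1-2/n$. □

PROOF OF THEOREM 3. Since $\Pi_s$ annihilates $H_t$ unless $t\supset s$,
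$$u_s:=\Pi_s\Bigl(\mu^*-\sum_{t\in\mathscr S,\ t\supsetneq s}\mu_t^*\Bigr)=\Pi_s\mu_s^*=\mu_s^*-\sum_{r\subsetneq s}\Pi_r\mu_s^* . \tag{11}$$
Thus $u_s-\mu_s^*$ is the theoretical projection of $u_s$ onto the hierarchical model $H_s^-$, or zero if $s=\varnothing$. Both this projection and $\Pi_s$ preserve boundedness, the former by Theorem 2. Induction from larger to smaller sets shows that all $\mu_s^*$ are bounded.

Let $\Delta=(\sigma^2+B^2)N/n+\sum_s\eta_s^2$, and let $\lesssim$ hide constants depending only on $\mathscr S$ and $M$. By (6) and Theorem 2(i), $E\|\check\mu-\mu^*\|^2\lesssim\Delta$. Suppose that $E\|\check\mu_t-\mu_t^*\|^2\lesssim\Delta$ for all $t\supsetneq s$. An orthogonal projection in $L_2(\nu)$ has operator norm at most $M$ relative to $\|\cdot\|$. Hence $E\|\hat u_s-u_s\|^2\lesssim\Delta$. For $s=\varnothing$, this completes the induction step.

For nonempty $s$, condition on the parts of the sample that determine $\hat u_s$. They are independent of part $\#(s)$. By (11),
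$$\hat u_s=m_s+\mu_s^*,\qquad m_s=(\hat u_s-u_s)-\sum_{r\subsetneq s}\Pi_r\mu_s^* .$$
The projection $\sum_{r\subsetneq s}\Pi_r$ maps $G_s$ into $G_s^-$, because each $G_l$ contains the constants. Therefore
$$\inf_{g\in G_s^-}\|g-m_s\|\le\|\hat u_s-u_s\|+M\eta_s .$$
By Theorem 2(i), the clipping constant of $\mu_s^*$ relative to $H_s^-$ is at most $C^dM^2B$. Apply (6) to the noiseless response $\hat u_s(X)$, with $m=m_s$ and $e=\mu_s^*$. This gives $E\|T_{2B}(\hat v_s-m_s)\|^2\lesssim\Delta$. Since $|\check\mu_s-\mu_s^*|\le|T_{2B}(\hat v_s-m_s)|$, the induction is complete. □

## 7. Nonlinear approximating classes

The clipping constant does not involve $G$, so it also applies to estimates that are not projections. Examples are additive neural networks and splines with free knots. For bounded responses we obtain an exponential tail bound, at the cost of a logarithm. No bound is imposed on the functions in the class.

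**THEOREM 4.** *Suppose that $|Y-\mu^*(X)|\le b$ for some $b>0$ and that $\kappa=\kappa(\mu-\mu^*)<\infty$. Set $K=8\kappa+2b$. Let $\mathscr F\subset H$ be a countable class whose subgraphs have VC dimension at most $N$, where $N\ge1$. Then, for $t>0$, with probability at least $1-\exp(-t)$, every $g\in\mathscr F$ satisfies*
$$2\|g-\mu^*\|_n^2+\|T_K(g-\mu^*)\|^2\le8\bigl\{\|Y-g\|_n^2-\|Y-\mu^*\|_n^2\bigr\}+330K^2\,\frac{N\log(3n)+t}n .$$

By Theorem 2, the assumptions on $b$ and $\kappa$ hold in every hierarchical ANOVA model with bounded $Y$. At a least-squares estimate in $\mathscr F$, the expression in braces is at most its value at any fixed $g_0\in\mathscr F$, and that value has mean $\|g_0-\mu^*\|^2$. The theorem extends to linear spaces by continuity in the coefficients.

PROOF. By scaling we may take $K=1$. Then $\kappa\le1/8$, and $\xi=Y-\mu^*(X)$ satisfies $|\xi|\le1/2$. Put $u=g-\mu^*$, $v=Tu$ and $F_v=v^2/2-2\xi v$. We have $u^2/2-2\xi u\ge F_v$ pointwise, and $EF_v\ge\|v\|^2/4$ by (3). With $E_n$ denoting the sample average, it follows that
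$$\|Y-g\|_n^2-\|Y-\mu^*\|_n^2\ge\tfrac14\|u\|_n^2+\tfrac18\|v\|^2-U,$$
where
$$U=\sup_g\bigl\{(E-E_n)F_v-(\|v\|^2+\|v\|_n^2)/8\bigr\}.$$

We bound $U$ by offset symmetrization, as in Liang, Rakhlin and Sridharan (2015). Introduce an independent copy of the sample, marked by primes, and independent random signs $\epsilon_i$. By Jensen's inequality, $E\exp(nU/18)\le E\exp(\sup_gS_v/18)$, where
$$S_v=\sum_i\Bigl[\epsilon_i\{F_v(X_i',Y_i')-F_v(X_i,Y_i)\}-\frac{v^2(X_i)+v^2(X_i')}8\Bigr].$$
Condition on both samples. Since $|F_v|\le3|v|/2$, the inequality $\cosh a\le\exp(a^2/2)$ gives $E_\epsilon\exp(S_v/18)\le1$ for each $v$.

Classify the functions $g$ by the indicators of $u(x)>j/n$, for $|j|\le n$ and $x$ among the $2n$ design points. By Sauer's lemma there are at most $(3n)^{2N}$ classes. Within a class, the values of $v$ at these points differ by at most $1/n$, so the values of $S_v$ differ by at most 5. Hence
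$$E\exp(nU/18)\le(3n)^{2N}\exp(5/18).$$
By Markov's inequality, $nU\le5+36N\log(3n)+18t$ with probability at least $1-\exp(-t)$. □

## 8. Two inequalities on product spaces

We now prove Lemmas 3 and 4. Functions in $H$ satisfy no useful moment inequality under $\nu$, but they do on a random two-point grid. Combining such a symmetrization with hypercontractivity goes back to Bourgain (1980); see also O'Donnell (2014, Section 10.4). Bounds on sections play a related role in Keevash, Lifshitz, Long and Minzer (2024).

Lemma 4 is also related to the theorem of Rzeszut (2019) that Hoeffding subspaces are $K$-closed in $(L_1,L_2)$. There the large part of a function is measured by its integral. Here it may be measured only by the probability of its support.

Let $Z$ and $Z'$ be independent with distribution $\nu$. For $\omega\in\{-1,1\}^L$, let $Z^\omega$ have $l$th coordinate $Z_l$ if $\omega_l=1$ and $Z_l'$ otherwise. Write $\omega_t=\prod_{l\in t}\omega_l$ and, with $\omega$ uniformly distributed, set
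$$[u]_p=\{E_\omega|u(Z^\omega)|^p\}^{1/p},\qquad\tilde u(t)=E_\omega\{u(Z^\omega)\omega_t\}.$$
The *swap* $(Z,Z')\mapsto(Z^\omega,Z^{-\omega})$ preserves the distribution of $(Z,Z')$ and leaves $[u]_p$ unchanged. By the definition of $|u|_r$,
$$E\bigl([u]_2^2\mid Z_r,Z_r'\bigr)\le|u|_r^2 . \tag{12}$$
If $h\in H$, then hierarchy implies that $\tilde h(t)=0$ for $t\notin\mathscr S$. In particular, $h(Z^\omega)$ is a polynomial of degree at most $d$ in $\omega$.

We use two standard inequalities. The first is due to Bonami (1970):
$$\Bigl\{E_\omega\Bigl(\sum_sc_s\omega_s\Bigr)^4\Bigr\}^{1/2}\le\sum_s3^{\#(s)}c_s^2 . \tag{13}$$
For the second, let $P^\theta$ and $E^\theta$ refer to independent signs with $P^\theta(\omega_l=1)=\theta$. If $1/10\le\theta\le1/2$ and $q$ is a polynomial of degree at most $d$, then $E^\theta q^4\le90^d(E^\theta q^2)^2$ [O'Donnell (2014), Theorem 10.21]. The Paley–Zygmund inequality then gives
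$$P^\theta\bigl\{|q|\ge\tfrac12(E^\theta q^2)^{1/2}\bigr\}\ge\tfrac12\,90^{-d}. \tag{14}$$

**LEMMA 5.** *Let $W$ be a nonnegative function such that $E([W]_2\mid Z_r,Z_r')\le4^{\#(r)}A$ for all $r\subset\{1,\dots,L\}$. Then*
$$\int W(Th)^2\,d\nu\le C^dA\|Th\|_\nu^2,\qquad h\in H .$$

PROOF. Let $U_\theta=\sum_s\theta^{\#(s)}\Pi_s$. Equivalently, $U_\theta v(Z)=E\{E^\theta v(Z^\omega)\mid Z\}$. We first bound $|Th|$ pointwise by smoothed versions of itself, and then prove a weighted inequality for smoothed functions.

*Step 1.* Set $\theta_j=(1+j/d)/10$ for $0\le j\le d$. For fixed $Z$ and $Z'$, the function $\theta\mapsto E^\theta h(Z^\omega)$ is a polynomial of degree at most $d$ whose value at 1 is $h(Z)$. The Lagrange weights that express this value through the nodes $\theta_j$ have absolute values summing to at most
$$\sum_{j=0}^d\frac{(10d)^d}{j!\,(d-j)!}=\frac{(20d)^d}{d!}\le60^d.$$
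Thus $\{E^{\theta_j}h^2(Z^\omega)\}^{1/2}\ge60^{-d}|h(Z)|$ for some $j$. By (14),
$$|Th(Z)|\le C^d\sum_jE^{\theta_j}|Th(Z^\omega)|.$$
Averaging over $Z'$, we obtain
$$|Th|\le C^d\sum_{j=0}^dU_{\theta_j}|Th| . \tag{15}$$

*Step 2.* We claim that
$$\int W(U_\theta v)^2\,d\nu\le A\|v\|_\nu^2,\qquad v\in L_2(\nu),\quad0\le\theta\le1/5. \tag{16}$$
Define
$$V_s=\sum_{t\subset s}(-1)^{\#(t)}(\Pi_sv)(Z_t',Z_{s\setminus t}).$$
The function $\Pi_sv$ integrates to zero in each of its variables. Hence the terms of this sum are orthogonal, and
$$E(V_s\mid Z)=\Pi_sv(Z),\qquad EV_s^2=2^{\#(s)}\|\Pi_sv\|_\nu^2.$$
The swap indexed by $\omega$ changes $V_s$ into $\omega_sV_s$. By Jensen's inequality, invariance under swaps, the Cauchy–Schwarz inequality in $\omega$ and (13),
$$\begin{aligned}
\int W(U_\theta v)^2\,d\nu&\le E\Bigl\{W(Z)\Bigl(\sum_s\theta^{\#(s)}V_s\Bigr)^2\Bigr\}\\
&=E\,E_\omega\Bigl\{W(Z^\omega)\Bigl(\sum_s\theta^{\#(s)}\omega_sV_s\Bigr)^2\Bigr\}\\
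&\le\sum_s(3\theta^2)^{\#(s)}E\bigl([W]_2V_s^2\bigr).
\end{aligned}$$
Since $V_s$ depends only on $(Z_s,Z_s')$, the last sum is at most $A\sum_s(24\theta^2)^{\#(s)}\|\Pi_sv\|_\nu^2$. This proves (16).

The lemma follows from (15) and from (16) with $v=|Th|$. □

PROOF OF LEMMA 3. Take $W=g^2$. By (13), $[W]_2=[g]_4^2\le3^d[g]_2^2$. By (12), Lemma 5 applies with $A=3^d\|g\|_*^2$. □

PROOF OF LEMMA 4. The first task is to express $\langle u,Th\rangle_\nu$ through the coefficients outside $\mathscr S$ on the random grid. For $w,v\in L_2(\nu)$,
$$E\{\tilde w(t)\tilde v(t)\}=\sum_{s\supset t}2^{-\#(s)}\langle\Pi_sw,\Pi_sv\rangle_\nu .$$
For $L=1$ this is a direct calculation with $\{w(Z)\pm w(Z')\}/2$. The general case follows because both sides are continuous bilinear forms that factor on product functions. Summing over $t\notin\mathscr S$ gives
$$E\sum_{t\notin\mathscr S}\tilde w(t)\tilde v(t)=\sum_sp_s\langle\Pi_sw,\Pi_sv\rangle_\nu, \tag{17}$$
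where $p_s$ is the proportion of subsets of $s$ that lie outside $\mathscr S$.

A set $s\notin\mathscr S$ contains a set $t_0\notin\mathscr S$ with at most $d+1$ elements. By hierarchy, no superset of $t_0$ is in $\mathscr S$. Hence $p_s\ge2^{-d-1}$. Put
$$w=\sum_{s\notin\mathscr S}p_s^{-1}\Pi_su,\qquad v=Th .$$
Since $\Pi_su=0$ for $s\in\mathscr S$, the right side of (17) equals $\langle u,Th\rangle_\nu$.

Next we bound the left side on each grid. Recall that $\tilde h(t)=0$ for $t\notin\mathscr S$, and note that $|Th-h|\le h^2$. By Parseval's identity and (13),
$$\Bigl\{\sum_{t\notin\mathscr S}\tilde v^2(t)\Bigr\}^{1/2}\le\min\bigl(1,[Th-h]_2\bigr)\le\min\bigl(1,[h]_4^2\bigr)\le3^d\min\bigl(1,[h]_2^2\bigr).$$
By (14) with $\theta=1/2$, the last expression is at most $C^d[Th]_2^2$. The Cauchy–Schwarz inequality and invariance under swaps now give
$$|\langle u,Th\rangle_\nu|\le C^dE\bigl([w]_2[Th]_2^2\bigr)=C^d\int W(Th)^2\,d\nu,\qquad W(Z)=E\bigl([w]_2\mid Z\bigr). \tag{18}$$

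It remains to check the hypothesis of Lemma 5. By Jensen's inequality and (12),
$$E\{W^2(Z)\mid Z_r\}\le E([w]_2^2\mid Z_r)\le|w|_r^2.$$
Another application of (12) shows that $E([W]_2\mid Z_r,Z_r')\le|W|_r\le|w|_r$.

For $t\subset r$, the operator $D_tE_{r\setminus t}$ is a signed sum of the operators $E_{r\setminus t'}$, $t'\subset t$. By (9),
$$|D_tE_{r\setminus t}u|_r\le\sum_{t'\subset t}|u|_{t'}\le3^{\#(t)}\|u\|_* .$$
By (9) and (10),
$$|w|_r\le2^{d+1}\sum_{t\subset r}3^{\#(t)}\|u\|_*=2^{d+1}4^{\#(r)}\|u\|_* .$$
Lemma 5 therefore applies to (18) with $A=2^{d+1}\|u\|_*$. □
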